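\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EQ}{\E_{\Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\ks}{\mathsf{KS}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\sst}{\sigma^{\star}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
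\newtheorem{remark}[thm]{Remark}

\title{Weak recovery, detection, and mutual information in stochastic block models and planted factor graphs: a proof without cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two basic questions about a sparse stochastic block model are whether its communities can be estimated better than by chance (weak recovery), and whether it can be told apart from a random graph without communities (detection). Mossel, Sly and Sohn proved that the two questions have the same threshold, and that the mutual information has a phase transition there.

We give a short, self-contained proof of their theorem. The edges are added in continuous time, and Gr\"onwall's inequality shows that the likelihood ratio stays away from zero. This replaces small subgraph conditioning, the cycle counts and the exact evaluation of the second moment. A short entropy argument replaces the appeal to recovery algorithms above the Kesten--Stigum threshold.

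The proof covers hypergraph block models and planted factor graphs. For these models it also removes the hypothesis that the degree is below the Kesten--Stigum threshold.
\end{abstract}

\section{Introduction}

The stochastic block model~\cite{HLL83} is a random graph in which the probability of an edge depends on hidden labels at its endpoints. Since the work of Decelle, Krzakala, Moore and Zdeborov\'a~\cite{DKMZ11}, much of the study of the sparse model has concerned two tasks. \emph{Weak recovery} asks for a labeling that is correlated with the hidden one. \emph{Detection} asks for a test that separates the model from the Erd\H{o}s--R\'enyi graph of the same average degree.

The two thresholds were shown to agree for two communities~\cite{MNS15,Mas14,MNS18}, then for disassortative models~\cite{CKPZ18,CEJKK18}, and finally for all symmetric block models by Mossel, Sly and Sohn~\cite{MSS}. In each case, mutual contiguity below the threshold is proved by small subgraph conditioning~\cite{Jan95,Wor99}. That method determines the limit law of the likelihood ratio from the short cycles, which is much more than contiguity requires. So one may ask:
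\begin{quotation}\centering
\emph{Can mutual contiguity be deduced directly from the failure of weak recovery?}
\end{quotation}
We show that it can.

\subsection{The result for symmetric block models}

Fix $q\ge2$ and $a,b>0$. Give the vertices of $V=[n]$ independent uniform labels $\sst_v\in[q]$. Join each pair independently, with probability $a/n$ if the labels agree and $b/n$ otherwise. Call the graph $G$ and its law $\P$, and put
\[
d=\frac{a+(q-1)b}{q},\qquad \lambda=\frac{a-b}{a+(q-1)b}.
\]
Let $\Q$ be the Erd\H{o}s--R\'enyi law with edge probability $d/n$. Let $d_*=d_*(q,\lambda)$ be the weak recovery threshold (Definition~\ref{def:weak}), and let
\[
I_0(q,\lambda)=\frac{1+(q-1)\lambda}{q}\log\big(1+(q-1)\lambda\big)+\frac{(q-1)(1-\lambda)}{q}\log(1-\lambda).
\]

\begin{thm}\label{thm:SBM}
\textnormal{(\cite[Theorem 1.1]{MSS}; special case of Theorem~\ref{thm:main})}
If $d<d_*$, then:
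\begin{enumerate}[label=\textup{(\arabic*)}]
\item $\P$ and $\Q$ are mutually contiguous, meaning that $\P(\cA_n)\to0$ if and only if $\Q(\cA_n)\to0$. Hence detection is impossible. Also, $(a,b)$ cannot be estimated consistently.
\item $I(G;\sst)/n\to\frac d2I_0(q,\lambda)$.
\end{enumerate}
If $d>d_*$, then:
\begin{enumerate}[label=\textup{(\arabic*)},start=3]
\item There are $\eta>0$ and events $\cA_n$ with $\Q(\cA_n)\le2e^{-\eta n}$ and $\P(\cA_n)\ge1-2e^{-\eta n}$ along a subsequence. Hence contiguity fails, and detection is possible along that subsequence.
\item $\liminf_n I(G;\sst)/n<\frac d2I_0(q,\lambda)$.
\end{enumerate}
\end{thm}

The proof in~\cite{MSS} uses the following ingredients, none of which is needed here:
\begin{itemize}
\item the small subgraph conditioning theorem, with Poisson limits for the cycle counts under both laws;
\item the sharp constant in a truncated second moment, and a trace identity matching it to the cycles;
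\item the decomposition theorem of Bapst and Coja-Oghlan~\cite{BC16} for measures on $[q]^n$;
\item the theorem of Abbe and Sandon~\cite{AS18} that weak recovery is possible when $d\lambda^2>1$.
\end{itemize}
We use only textbook facts, such as optional stopping and the inequalities of Jensen, Gr\"onwall and Bernstein. The method of~\cite{MSS} also yields the limit law of the likelihood ratio and an optimal test based on cycles (Theorems 1.2 and 1.3 there). We do not reprove those further results.

\subsection{Proof techniques}

Let edges arrive as a Poisson process, so that the average degree at time $t$ is $t$. Write $L_t$ for the likelihood ratio and $\av{\cdot}_t$ for the average over two independent samples $\sigma,\tau$ from the posterior. There is a kernel $H(\sigma,\tau)$, essentially a function of the overlap, such that $L_t^2$ has drift $L_t^2\av{H}_t$ under $\Q$.

A bounded second moment gives one direction of contiguity by Cauchy--Schwarz. The other direction says that $L_d$ is unlikely to be small under $\Q$, and this is where cycles are normally used. Consider instead $h(t)=-\EQ\log L_t$. For $\delta>0$, two applications of Jensen's inequality give
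\begin{equation}\label{eq:idea}
h'(t)\le C\,\EQ\av{H}_t\le\frac C\delta\,\EQ\log\av{e^{\delta H}}_t\le\frac C\delta\Big(\log\EQ L_{t+\delta}^2+2h(t)\Big).
\end{equation}
By Gr\"onwall's inequality, \emph{any} constant bound on the second moment at degree $d+\delta$ therefore bounds $h(d)$.

Near $d_*$ the second moment may be exponentially large, because of the set $\cB$ of pairs for which $H$ is of order $n$. A key insight of~\cite{MSS} is that the posterior gives such pairs mass $o(1)$ when weak recovery fails. At first sight this is too weak for~\eqref{eq:idea}, since it only gives $\av{H\one_\cB}_t=o(n)$. However, $L_t^2\av{H\one_\cB}_t$ is exactly the drift of $L_t^2\av{\one_\cB}_t$. If we stop when $L_t$ becomes large, its \emph{integral over time} is thus $o(1)$, and the argument goes through.

The remaining pairs have a bounded second moment when $d$ is below the Kesten--Stigum threshold $d_\ks$, so we also need $d_*\le d_\ks$. To prove it, reveal a fraction $\eta$ of the labels. This raises $\KL(\P\|\Q)$ by at most $\eta n\log q$. Above $d_\ks$, a variance computation on a tree shows that the raised divergence is at least $cn$, with $c$ independent of $\eta$. So the divergence was of order $n$ to begin with, which cannot happen below $d_*$.

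\subsection{Further related work}

\textbf{Block models and factor models:} The closest work is~\cite{MSS}. Besides the restriction to small overlaps, we take from it the Taylor expansion of the second moment, the resampling argument against consistent estimation, and the plan for $d>d_*$, which is to differentiate the free energy and apply concentration. Truncation by overlaps appears earlier in~\cite{CKPZ18,CEJKK18}, and second moments restricted to small overlaps are the subject of~\cite{BEH22}. The unrestricted second moment of the block model was studied in~\cite{BMNN16}.

\medskip\noindent
\textbf{Spin glasses:} Comets and Neveu~\cite{CN95} treated a partition function as a martingale whose bracket is given by the overlap. Inequality~\eqref{eq:idea} is a form of the quadratic replica coupling of Guerra and Toninelli~\cite{GT02,GT04}. Talagrand~\cite[Chapter 2]{Tal03} used a second moment tilted by the overlap to bound the lower tail of the Sherrington--Kirkpatrick partition function. What we add is the stopping argument for $\cB$. It makes the method work when the second moment diverges and the overlap is only known to vanish, with no rate.

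\medskip\noindent
\textbf{The Kesten--Stigum threshold:} Algorithms above $d_\ks$ are given in~\cite{Mas14,MNS18,AS18} for graphs, in~\cite{SZ22,FSZ26} for hypergraphs, and in~\cite{LMR21} for a class of factor models. For a uniform prior and under a concavity assumption, \cite[Theorem 2.3]{CEJKK18} bounds the condensation threshold by $d_\ks$. Our computation on the tree is the classical one of Kesten and Stigum~\cite{KS66}. Kanade, Mossel and Schramm~\cite[Proposition 4]{KMS14} observed that above $d_\ks$ a vanishing fraction of revealed labels allows local recovery in the block model.

\section{Main results in the general case}

\subsection{Planted factor models and hypergraph block models}

Fix $k,q\ge2$ and a probability vector $\pi$ on $[q]$ with positive entries. The labels are $\sst\sim\pi^{\otimes n}$. Let $\Psi$ be a finite set of \emph{weight functions} $\psi:[q]^k\to(0,\infty)$. Let $p$ be a law with support $\Psi$ that is invariant under permutations of the $k$ arguments. We write $\E_p$ for the average over $\psi\sim p$, and $\E_\pi$ for the average over i.i.d.\ arguments $\sigma_1,\dots,\sigma_k\sim\pi$. We scale $\Psi$ so that $\E_p\E_\pi\psi=1$.

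\begin{defn}(\emph{Planted factor model})
A \emph{clause} is a tuple $e=(\psi,v_1,\dots,v_k)\in\Psi\times V^k$, and $\psi(\sigma_e)$ stands for $\psi(\sigma_{v_1},\dots,\sigma_{v_k})$. The graph $G$ consists of $\mathsf{Poi}(dn/k)$ independent clauses. Under $\Q$ each has law $p\otimes\mathsf{Unif}(V^k)$. Under $\P$, given $\sst$, this law is reweighted in proportion to $\psi(\sst_e)$.
\end{defn}

The order of the clauses carries no information, so we regard $G$ as a multiset. In questions of estimating $\Psi$, a clause displays only the index of its weight function.

\begin{defn}(\emph{Hypergraph stochastic block model, HSBM})
Here $\Psi=\{\psi\}$. Under $\P$, given $\sst$, each $k$-subset $e\subset V$ belongs to $G$ independently with probability $d\psi(\sst_e)/\binom n{k-1}$. Under $\Q$ the probability is $d/\binom n{k-1}$.
\end{defn}

The \emph{overlap matrix} of $\sigma,\tau\in[q]^n$ is $R(i,j)=R_{\sigma,\tau}(i,j)=\frac1n|\{v:\sigma_v=i,\ \tau_v=j\}|$.

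\begin{defn}(\emph{Weak recovery})\label{def:weak}
With $\Gamma$ ranging over permutations of $[q]$, and $0/0$ read as $1/q$, let
\[
A(\sigma,\tau)=\max_\Gamma\frac1q\sum_{i}\frac{R(i,\Gamma(i))}{\sum_jR(i,j)}.
\]
Averaging over $\Gamma$ shows that $A\ge1/q$. Weak recovery is \emph{possible} at $d$ if some estimators $\hat\sigma=\hat\sigma_n(G)$ have $\limsup_n\E A(\sst,\hat\sigma)>1/q$. The infimum of such $d$ is $d_*$.
\end{defn}

\subsection{Main results}

Let $\cR_\pi$ be the set of laws on $[q]^2$ with both marginals equal to $\pi$, and let
\[
F(R)=\sum_{\underline i,\underline j\in[q]^k}\E_p\big[\psi(\underline i)\psi(\underline j)\big]\prod_{s=1}^kR(i_s,j_s).
\]
We use two conditions from~\cite{CEJKK18,MSS}.
\begin{itemize}
\item $\mathsf{(SYM)}$: $\E_\pi[\psi\mid\sigma_s=i]=1$ for all $\psi\in\Psi$, $s\in[k]$ and $i\in[q]$.
\item $\mathsf{(MIN)}$: $\pi\pi^\sT$ is the only minimizer of $F$ on $\cR_\pi$.
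\end{itemize}
Let $D=\KL(\P\|\Q)$ be the divergence between the two laws of $G$, and let $I_0=\E_p\E_\pi[\psi\log\psi]$.

\begin{thm}\label{thm:main}
Consider a planted factor model or an HSBM. If $d<d_*$ and $\E_\pi\psi=1$ for every $\psi\in\Psi$, then:
\begin{enumerate}[label=\textup{(\arabic*)}]
\item $\P$ and $\Q$ are mutually contiguous. No estimator of the weight functions is consistent throughout a neighborhood of the given ones.
\item $D/n\to0$ and $I(G;\sst)/n\to\frac dkI_0$.
\end{enumerate}
If $d>d_*$ and $\mathsf{(MIN)}$ holds, then:
\begin{enumerate}[label=\textup{(\arabic*)},start=3]
\item There are $\eta>0$ and events $\cA_n$ with $\Q(\cA_n)\le2e^{-\eta n}$ and $\P(\cA_n)\ge1-2e^{-\eta n}$ along a subsequence. One may take any subsequence on which some estimators at a degree $d_0<d$ keep $\E A(\sst,\hat\sigma)$ bounded away from $1/q$.
\item $\limsup_nD/n>0$ and $\liminf_nI(G;\sst)/n<\frac dkI_0$.
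\end{enumerate}
\end{thm}

Theorem~\ref{thm:SBM} is the HSBM with $k=2$, uniform $\pi$ and $\psi(i,j)=1+\lambda(q\one\{i=j\}-1)$. In that case $F(R)=1+\lambda^2q^2\sum_{i,j}(R(i,j)-q^{-2})^2$ on $\cR_\pi$. So $\mathsf{(MIN)}$ holds unless $\lambda=0$, and then $d_*=\infty$.

\begin{remark}
Theorem~\ref{thm:main} also gives the general statements of~\cite[Section 2]{MSS} on contiguity, estimation and mutual information, where (1) is proved for $d<d_*\wedge d_\ks$. The hypothesis $\E_\pi\psi=1$ is automatic for the HSBM. For factor models it is implicit in~\cite{MSS}, whose proof uses it through $\mathsf{(SYM)}$. It cannot be dropped. Without it, counting the clauses of each type separates $\P$ from $\Q$ at every $d$, even when all $\psi$ are constant and $d_*=\infty$.
\end{remark}

Assume $\mathsf{(SYM)}$. Choose $x:[q]\to\R^{q-1}$ whose coordinates, together with the constant $1$, form an orthonormal basis of $L^2(\pi)$. Define
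\[
\Phi_{\psi,s}=\E_\pi\big[\psi\cdot x(\sigma_1)x(\sigma_s)^\sT\big]\quad(2\le s\le k),\qquad\Phi_\psi=\Phi_{\psi,2},\qquad\Xi X=\E_p\big[\Phi_\psi X\Phi_\psi^\sT\big].
\]
Under $p$, the matrices $\Phi_{\psi,s}$ and $\Phi_\psi^\sT$ have the same law as $\Phi_\psi$. So $\Xi$ is self-adjoint on $(q-1)\times(q-1)$ matrices with the Frobenius inner product. The \emph{Kesten--Stigum threshold} is $d_\ks=((k-1)\|\Xi\|)^{-1}\in(0,\infty]$. This is the factor model threshold of~\cite{MSS} written in the basis $x$, and it equals $\lambda^{-2}$ in Theorem~\ref{thm:SBM}. The next statement is raised as a question in~\cite[Section 2.2]{MSS}.

\begin{thm}\label{thm:KS}
Under $\mathsf{(SYM)}$ we have $d_*\le d_\ks$.
\end{thm}

\section{Proofs}

In this section we derive Theorem~\ref{thm:main} from Theorem~\ref{thm:KS} and a few auxiliary statements. These are all proved in the later sections.

\medskip\noindent
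\textbf{Notations:} Constants $c,C>0$ do not depend on $n$ and may change from line to line. A plain $\E$ refers to the planted law. We write $|G|$ for the number of clauses, and $|\cdot|$ also for the Euclidean and Frobenius norms.

\subsection{Adding clauses in continuous time}

Under $\Q$, let copies of each clause $e$ arrive as an independent Poisson process of rate $\nu_e$. Under $\P$, given $\sst$, let the rate be $\nu_ew_e(\sst)$. Write $G_t$ for the multiset of arrivals up to time $t$. We use two choices of rates:
\begin{align*}
&\text{factor case:}&&e\in\Psi\times V^k,&&\nu_e=p(\psi)/(kn^{k-1}),&&w_e(\sigma)=\psi(\sigma_e)/\xi(\sigma);\\
&\text{hypergraph case:}&&e\subset V,\ |e|=k,&&\nu_e=1/\tbinom n{k-1},&&w_e(\sigma)=\psi(\sigma_e).
\end{align*}
Here $\xi(\sigma)$ is the mean of $\psi(\sigma_e)$ under $p\otimes\mathsf{Unif}(V^k)$. In both cases $\sum_e\nu_e\le n$, and $K^{-1}\le w_e\le K$ for a constant $K$.

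In the factor case, $G_d$ is exactly the planted factor model. In the hypergraph case it is a Poisson version of the HSBM. The following routine comparison is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:transfer}
Let $\tilde\P,\tilde\Q$ be the laws of the HSBM, and $\P,\Q$ those of its Poisson version. There is a set $\cG_n$ of hypergraphs with $\tilde\P(\cG_n^c),\tilde\Q(\cG_n^c)\le e^{-n}$ on which $\tilde\P/\P$ and $\tilde\Q/\Q$ lie in $[c,C]$. Along any subsequence, weak recovery at $d$ is possible in one version if and only if it is possible in the other.
\end{lemma}

So the two versions have the same $d_*$. Intersecting events with $\cG_n$ carries mutual contiguity and statement (3) from the Poisson version to the HSBM. Except in Section~\ref{sec:MI} and the appendix, we therefore work only with the Poisson models.

The likelihood ratios of the process up to time $t$, with and without the labels fixed, are
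\[
L_t^\sigma=\prod_ew_e(\sigma)^{G_t(e)}\exp\big(-t\nu_e(w_e(\sigma)-1)\big),\qquad L_t=\sum_\sigma\pi^{\otimes n}(\sigma)L_t^\sigma.
\]
Let $\av{\cdot}_t$ average over independent samples $\sigma,\tau$ from the posterior $\pi^{\otimes n}(\sigma)L_t^\sigma/L_t$. Thus $\av{\cdot}_0$ is the average over the prior. Define
\begin{equation}\label{eq:H}
H(\sigma,\tau)=\sum_e\nu_e(w_e(\sigma)-1)(w_e(\tau)-1),\qquad\text{so that}\qquad\av{H}_t=\sum_e\nu_e(\av{w_e}_t-1)^2.
\end{equation}

We need two facts about these processes. In both, $T$ is a bounded stopping time. Integrability is never an issue, because $|\log L^\sigma_t|\le C(tn+|G_t|)$ and $|G_t|$ has all exponential moments.

First, $e^{-tH(\sigma,\tau)}L_t^\sigma L_t^\tau$ is the likelihood ratio for the weights $w_e(\sigma)w_e(\tau)$, so it is a $\Q$-martingale of mean one. Summing against any $f(\sigma,\tau)$ gives
\begin{align}
\EQ\big[L_t^2\av{f}_t\big]&=\av{fe^{tH}}_0,\label{eq:two}\\
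\EQ\big[L_T^2\av{f}_T\big]&=\av{f}_0+\EQ\int_0^TL_t^2\av{fH}_t\de t.\label{eq:twostop}
\end{align}

Second, an arrival of $e$ multiplies $L$ by $\av{w_e}$, and between arrivals $L'=-L\sum_e\nu_e(\av{w_e}-1)$. So the drift of $\phi(L)$ under $\Q$ is $\sum_e\nu_e[\phi(L\av{w_e})-\phi(L)-\phi'(L)L(\av{w_e}-1)]$. By Taylor's theorem,
\begin{equation}\label{eq:drift}
\EQ\phi(L_T)=\phi(1)+\frac12\EQ\int_0^T\sum_e\nu_e\,\phi''(z_{e,t})\,L_t^2(\av{w_e}_t-1)^2\de t,\qquad z_{e,t}\in[L_t/K,KL_t].
\end{equation}
We will take $\phi(z)=-\log(z+\theta)$ and $\phi(z)=z\log z$.

Finally we express $H$ through $R=R_{\sigma,\tau}$. Define $F_0$ like $F$, with $\psi-1$ in place of $\psi$, so that $F_0(R)=F(R)-\xi(\sigma)-\xi(\tau)+1$. In the factor case and the hypergraph case respectively,
\begin{equation}\label{eq:HF}
H=\frac nk\cdot\frac{F_0(R)-(\xi(\sigma)-1)(\xi(\tau)-1)}{\xi(\sigma)\xi(\tau)}\qquad\text{and}\qquad H=\frac nkF_0(R)+O(1).
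\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}-(1)}

We measure the size of the overlap by the bounded quantities
\[
S(\sigma,\tau)=\sum_{i,j}\frac{(R(i,j)-\pi_i\pi_j)^2}{\pi_i\pi_j},\qquad r_n(t)=\E\av{S}_t.
\]
The next lemma is proved in Section~\ref{sec:equiv}, and the two statements after it in Section~\ref{sec:contig}.

\begin{lemma}\label{lem:overlap}
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\av{S}_t$ is a $\P$-submartingale.
\item Weak recovery is impossible at $d$ if and only if $r_n(d)\to0$. This holds along any subsequence, and for any observation in place of $G_d$.
\item If $r_n(d)\to0$ for some $d>0$, and $\E_\pi\psi=1$ for all $\psi\in\Psi$, then $\mathsf{(SYM)}$ holds.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:second}
Assume $\mathsf{(SYM)}$. Then $H\le C(nS+1)$. Moreover, for each $t_1\in(0,d_\ks)$ there is $\eps>0$ such that $\av{e^{tH}\one\{H\le\eps n\}}_0\le C$ for all $t\le t_1$.
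\end{lemma}

\begin{prop}\label{prop:criterion}
Let $\cB=\cB_n$ be a set of pairs $(\sigma,\tau)$ on which $H\ge0$. Suppose that:
\begin{enumerate}[label=\textup{(\roman*)}]
\item for some constants $\delta,C_0>0$, we have $\av{e^{tH}\one_{\cB^c}}_0\le C_0$ for all $t\le d+\delta$;
\item $\beta_n:=\sup_T\E\av{\one_\cB}_T\to0$, where the supremum is over stopping times $T\le d$.
\end{enumerate}
Then the laws of $G_d$ under $\P$ and $\Q$ are mutually contiguous.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}-(1)]
\emph{Contiguity.} By Lemma~\ref{lem:overlap}, $r_n(d)\to0$ and $\mathsf{(SYM)}$ holds. By Theorem~\ref{thm:KS} we can choose $\delta>0$ with $d+\delta<d_\ks$. Take $\eps$ from Lemma~\ref{lem:second} with $t_1=d+\delta$, and let $\cB=\{H>\eps n\}$. Then (i) holds. Since $H\le C(nS+1)$, we have $\one_\cB\le CS$ for large $n$. Optional stopping now gives $\E\av{\one_\cB}_T\le Cr_n(d)\to0$, which is (ii).

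\emph{Estimation.} It suffices to find other weight functions, arbitrarily close to the given ones, whose planted law is also mutually contiguous with $\Q$. Indeed, an estimator cannot converge to different limits under contiguous laws.

Suppose some $\psi$ is not constant, and put $\psi_\gamma=(1-\gamma)\psi+\gamma$ for each $\psi\in\Psi$. Delete each clause with probability $\gamma$, and add an independent null graph of degree $\gamma d$. This operation preserves $\Q$ and turns the weights $w_e$ into $(1-\gamma)w_e+\gamma$. Like any Markov kernel, it preserves mutual contiguity. In the hypergraph case the new weights are those of $\psi_\gamma$. In the factor case they differ from those by $O(|\xi(\sst)-1|)$. Under $\mathsf{(SYM)}$, $\xi(\sigma)-1$ vanishes to second order when the empirical law of $\sigma$ is $\pi$, so this error is $O_\P(1/n)$. Given $\sst$, the two Poisson laws then have divergence $n\cdot O_\P(n^{-2})$, and their total variation distance tends to $0$.

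If $\Psi=\{1\}$, take instead $\psi_\gamma(\underline i)=1+\gamma\sum_{s<s'}(\one\{i_s=i_{s'}\}/\pi_{i_s}-1)$, which satisfies $\mathsf{(SYM)}$. Since $\psi_\gamma-1$ is proportional to $\gamma$, the first bound of Lemma~\ref{lem:second} becomes $H\le C\gamma^2(nS+1)$. Hoeffding's inequality gives $\av{e^{cnS}}_0\le C$. So for small $\gamma$, Proposition~\ref{prop:criterion} applies with $\cB=\emptyset$.

For the symmetric block model, both perturbations only change $\lambda$. This gives the claim about $(a,b)$ in Theorem~\ref{thm:SBM}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}-(3)}

Let $D(t)=\E\log L_t$, so that $D=D(d)$, and let $\chi(t)=\E\av{H}_t$. The following lemma is proved in Section~\ref{sec:free}.

\begin{lemma}\label{lem:free}
\begin{enumerate}[label=\textup{(\alph*)}]
\item For $0\le t_0<t$, and with any prior on $[q]^n$ in place of $\pi^{\otimes n}$,
\[
\frac{t-t_0}{2K}\,\chi(t_0)\le D(t)\le\frac{Kt}2\,\chi(t).
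\]
\item For each $\eps>0$ there is $c>0$ such that $\P(\log L_d\le D(d)-\eps n)\le e^{-cn}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}-(3)]
Since $d>d_*$, there are $d_0<d$ and a subsequence as in the statement. We work along it. By Lemma~\ref{lem:overlap}(b), $\liminf r_n(d_0)>0$.

Consider any subsequential limit in law of $R_{\sigma,\tau}$ under $\E\av{\cdot}_{d_0}$. It is supported on $\cR_\pi$, because $\sigma$ and $\tau$ each have law $\pi^{\otimes n}$. It is not the point mass at $\pi\pi^\sT$. By~\eqref{eq:HF}, the corresponding limit of $k\chi(d_0)/n$ is the mean of $F(R)-1$. This mean is positive by $\mathsf{(MIN)}$, since $F(\pi\pi^\sT)=\E_p(\E_\pi\psi)^2\ge1$. Hence $\liminf\chi(d_0)/n>0$.

By Lemma~\ref{lem:free}(a), $D(d)\ge2\eps n$ for some $\eps>0$ and all large $n$. Let $\cA_n=\{L_d>e^{\eps n}\}$. Markov's inequality gives $\Q(\cA_n)\le e^{-\eps n}$, and Lemma~\ref{lem:free}(b) gives $\P(\cA_n)\ge1-e^{-cn}$. Taking $\eta$ small covers the finitely many remaining $n$.
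\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}-(2) and (4)}\label{sec:MI}

This argument applies directly to the factor model and to the HSBM. Let $L$ be the likelihood ratio of $G$. In both models $|\log L|\le C(n+|G|)$. Since the clause counts are independent given $\sst$,
\[
I(G;\sst)+D=\E\,\KL\big(\P(\,\cdot\mid\sst)\,\big\|\,\Q\big)=d\sum_e\nu_e\,\E\big[w_e\log w_e-w_e+1\big]+O(1)=\frac{dn}kI_0+o(n).
\]
Here $w_e=w_e(\sst)$. The $O(1)$ term is the error $O(\sum_e\nu_e^2)$ for Bernoulli variables, and the last step uses $\xi(\sst)\to1$ in probability. So only the claims about $D$ remain.

For (2), we have $\Q(L>n)\le1/n$, so $\P(L>n)\to0$ by (1). By Cauchy--Schwarz,
\[
0\le D=\E\log L\le\log n+Cn\sqrt{\P(L>n)}=o(n).
\]
For (4), data processing and (3) give $D\ge\P(\cA_n)\log(1/\Q(\cA_n))-\log2\ge cn$ for large $n$ in the subsequence.\qed

\section{Equivalent notions of weak recovery}\label{sec:equiv}

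\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
(a) Put $y_{uv}(\sigma)=\one\{\sigma_u=\sigma_v\}/\pi_{\sigma_u}$. Then
\[
1+S=\sum_{i,j}\frac{R(i,j)^2}{\pi_i\pi_j}=\frac1{n^2}\sum_{u,v}y_{uv}(\sigma)y_{uv}(\tau),\qquad\text{so}\qquad1+\av{S}_t=\frac1{n^2}\sum_{u,v}\av{y_{uv}}_t^2.
\]
Each $\av{y_{uv}}_t$ is a $\P$-martingale, which proves (a).

(b) Write $r_n=r_n(d)$. Since $\E y_{uv}(\sst)\ge1$, the last identity gives $n^{-2}\sum_{u,v}\E(\av{y_{uv}}_d-1)^2\le r_n$. So for any set $U\subset V$ determined by the observation, Cauchy--Schwarz gives
\begin{equation}\label{eq:sets}
\E\sum_i\frac1{\pi_i}\Big(\frac1n\sum_{u\in U}\big(\one\{\sst_u=i\}-\pi_i\big)\Big)^2=\frac1{n^2}\E\sum_{u,v\in U}\big(\av{y_{uv}}_d-1\big)\le\sqrt{r_n}.
\end{equation}
Suppose $r_n\to0$, and apply this to the classes $U_j=\hat\sigma^{-1}(j)$ of an estimator. We get $R_{\sst,\hat\sigma}(i,j)=\pi_i|U_j|/n+o_\P(1)$, and hence $\E A(\sst,\hat\sigma)\to1/q$.

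Conversely, suppose weak recovery is impossible, and let $\tau$ be a sample from the posterior. A randomized estimator does no better than the best deterministic one, so $A(\sst,\tau)\to1/q$ in probability. Let $R$ be a subsequential limit in law of $R_{\sst,\tau}$. Almost surely $R\in\cR_\pi$, and the stochastic matrix $N(i,j)=R(i,j)/\pi_i$ satisfies $\max_\Gamma\sum_iN(i,\Gamma(i))=1$.

We now argue as in~\cite[Appendix A]{MSS}. The average of these sums over $\Gamma$ is also $1$, so they are all equal. Exchanging two values of $\Gamma$ shows that $N(i,j)-N(i',j)$ does not depend on $j$. Its sum over $j$ is zero, so all rows of $N$ agree and $R=\pi\pi^\sT$. Finally, $(\sst,\tau)$ is distributed as two independent posterior samples, so $r_n=\E S(\sst,\tau)\to0$.

(c) Fix $\psi\in\Psi$ and let $g(i)=\E_\pi[\psi\mid\sigma_1=i]$. Let $U$ be the set of vertices that come first in no clause of $G_d$ with weight function $\psi$. In the hypergraph case, let $U$ be the set of isolated vertices. Then $\P(v\in U\mid\sst_v=i)\to e^{-cg(i)}$ for some $c>0$. By~\eqref{eq:sets} and the symmetry of the vertices, this limit does not depend on $i$. So $g$ is constant and equals $\E_\pi\psi=1$. The other positions follow from the invariance of $\Psi$.
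\end{proof}

\section{Contiguity below the weak recovery threshold}\label{sec:contig}

\subsection{Proof of Proposition~\ref{prop:criterion}}

For any event $\cA$ determined by $G_d$, Cauchy--Schwarz and~\eqref{eq:two} give
\[
\P(\cA)\le\beta_n+\EQ\big[\one_\cA L_d\av{\one_{\cB^c}}_d\big]\le\beta_n+\sqrt{\Q(\cA)\,\EQ\big[L_d^2\av{\one_{\cB^c}}_d\big]}\le\beta_n+\sqrt{C_0\Q(\cA)}.
\]
This is one direction. For the other, note that $\Q(\cA)\le\P(\cA)/\theta+\Q(L_d\le\theta)$. So it is enough to prove
\begin{equation}\label{eq:goal}
\lim_{\theta\to0}\limsup_{n\to\infty}\Q(L_d\le\theta)=0.
\end{equation}

Fix $\theta\in(0,1/2)$ and let $T=d\wedge\inf\{t:L_t\ge1/\theta\}$. Then $L_T\le K/\theta$. Also $\Q(T<d)\le\theta$, because $\EQ L_T=1$. Put
\[
h(t)=-\EQ\log(L_{t\wedge T}+\theta),\qquad\rho_t=\frac{L_t^2}{(L_t+\theta)^2}\le1.
\]
By~\eqref{eq:H} and~\eqref{eq:drift} with $\phi(z)=-\log(z+\theta)$,
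\begin{equation}\label{eq:h}
h(t)\le\frac{K^2}2\,\EQ\int_0^{t\wedge T}\rho_s\av{H}_s\de s.
\end{equation}

\emph{Pairs in $\cB$.} Since $H\ge0$ on $\cB$, identity~\eqref{eq:twostop} with $f=\one_\cB$ gives
\begin{equation}\label{eq:bad}
\EQ\int_0^T\rho_s\av{H\one_\cB}_s\de s\le\frac1{\theta^2}\EQ\big[L_T^2\av{\one_\cB}_T\big]\le\frac K{\theta^3}\EQ\big[L_T\av{\one_\cB}_T\big]\le\frac{K\beta_n}{\theta^3}.
\end{equation}

\emph{Pairs outside $\cB$.} For $s\le d$ let $W_s=L_s^2\av{e^{\delta H}\one_{\cB^c}}_s$. By~\eqref{eq:two} and (i), $\EQ W_s\le C_0$. The measure $\rho_s\av{\,\cdot\,\one_{\cB^c}}_s$ has mass at most one. Jensen's inequality, with the missing mass placed at $H=0$, gives
\[
\delta\rho_s\av{H\one_{\cB^c}}_s\le\log\Big(1+\frac{W_s}{(L_s+\theta)^2}\Big)\le2\log\frac{L_s+\theta+\sqrt{W_s}}{L_s+\theta}.
\]
The right side is nonnegative, and it remains so with $L_{s\wedge T}$ in place of $L_s$. By Jensen's inequality again, with $c_0=\log(2+\sqrt{C_0})$,
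\begin{equation}\label{eq:good}
\delta\,\EQ\big[\one\{s<T\}\rho_s\av{H\one_{\cB^c}}_s\big]\le2\,\EQ\log\frac{L_{s\wedge T}+\theta+\sqrt{W_s}}{L_{s\wedge T}+\theta}\le2\big(c_0+h(s)\big).
\end{equation}

Inserting~\eqref{eq:bad} and~\eqref{eq:good} in~\eqref{eq:h}, we get for $t\le d$
\[
h(t)\le\frac{K^3\beta_n}{\theta^3}+\frac{K^2}\delta\int_0^t\big(c_0+h(s)\big)\de s.
\]
Gr\"onwall's inequality yields $\limsup_nh(d)\le C_1:=c_0e^{K^2d/\delta}$, and $C_1$ does not depend on $\theta$. For $z\ge0$ we have $\log(\frac1{2\theta})\one\{z\le\theta\}\le z-\log(z+\theta)$. Taking $z=L_T$,
\[
\limsup_n\Q(L_d\le\theta)\le\limsup_n\big(\Q(T<d)+\Q(L_T\le\theta)\big)\le\theta+\frac{1+C_1}{\log(1/(2\theta))}.
\]
This proves~\eqref{eq:goal}.\qed

\subsection{Proof of Lemma~\ref{lem:second}}

Write $R=\pi\pi^\sT+\Delta$, so that $|\Delta|^2\le S$, and expand $F_0(R)$ in powers of $\Delta$. By $\mathsf{(SYM)}$, the terms of degree zero and one vanish, and $\E_\pi[\psi-1\mid\sigma_1=i,\sigma_2=j]=x(i)^\sT\Phi_\psi x(j)$. So the quadratic term is
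\[
\binom k2\tr(X^\sT\,\Xi X),\qquad\text{where}\quad X=\sum_{i,j}\Delta(i,j)\,x(i)x(j)^\sT.
\]
Bessel's inequality in $L^2(\pi\otimes\pi)$ gives $|X|^2\le S$. The same expansion shows that $\xi(\sigma)-1$ and $\xi(\tau)-1$ are $O(S)$. By~\eqref{eq:HF},
\begin{equation}\label{eq:taylor}
H\le\frac{nS}{2d_\ks}+C(nS^{3/2}+1).
\end{equation}
As $S$ is bounded, this proves the first claim.

Fix $t_1/d_\ks<\alpha<\alpha'<\gamma^2<1$. Under the prior, $\sqrt S=|Y|$, where $Y=(\Delta(i,j)/\sqrt{\pi_i\pi_j})_{i,j}$ is the mean of $n$ i.i.d.\ bounded centered vectors with covariance at most the identity. Take a finite set of unit vectors $u$ such that $\max_uu\cdot y\ge\gamma|y|$ for every $y$. Bernstein's inequality for each $u\cdot Y$ gives, for a small constant $s_0>0$,
\begin{equation}\label{eq:tail}
\av{\one\{S\ge s\}}_0\le C\exp\Big(-\frac{\gamma^2ns}{2+C\sqrt s}\Big)\le Ce^{-\alpha'ns/2}\qquad(0\le s\le s_0).
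\end{equation}
By~\eqref{eq:taylor}, after decreasing $s_0$ we have $t_1H\le\alpha nS/2+C$ whenever $S\le s_0$. Let $\eps=\alpha s_0/(2t_1)$. On $\{H\le\eps n\}$ we then have $tH\le\alpha n(S\wedge s_0)/2+C$ for all $0\le t\le t_1$. Since $\alpha<\alpha'$, \eqref{eq:tail} shows that the exponential of the right side has bounded mean.\qed

\section{The free energy of the planted model}\label{sec:free}

\begin{proof}[Proof of Lemma~\ref{lem:free}]
(a) Identities~\eqref{eq:H} and~\eqref{eq:drift} hold for any prior. With $\phi(z)=z\log z$ they give
\[
\frac1{2K}\int_0^t\chi(s)\de s\le D(t)\le\frac K2\int_0^t\chi(s)\de s.
\]
By~\eqref{eq:H}, $\av{H}_s$ is a sum of squares of $\P$-martingales, so $\chi$ is nonnegative and nondecreasing.

(b) Adding a clause changes $\log L_d$ by at most $\log K$. If $\sigma$ and $\sigma'$ differ at one vertex, then $\sum_e\nu_e|w_e(\sigma)-w_e(\sigma')|\le C$. The graphs planted from $\sigma$ and $\sigma'$ can thus be coupled to differ in $O(1)$ clauses on average. So $\E[\log L_d\mid\sst]$ changes by $O(1)$ when one label changes.

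Expose the $n$ labels one at a time, and then the arrivals in $n$ consecutive time intervals of length $d/n$. In the Doob martingale of $\log L_d$, the first $n$ increments are bounded by $C$. Each later increment is bounded by $C(1+N)$, where the number $N$ of new arrivals is conditionally Poisson with bounded mean. So every increment $M$ satisfies $\E[e^{-sM}\mid\text{past}]\le e^{Cs^2}$ for $0\le s\le1$. The probability in (b) is then at most $e^{2Cns^2-s\eps n}$. Take $s$ small.
\end{proof}

\section{Weak recovery above the Kesten--Stigum threshold}

In this section we prove Theorem~\ref{thm:KS}, and we assume $\mathsf{(SYM)}$ throughout. Let $U$ contain each vertex independently with probability $\eta$, and let $Y=(U,\sst_U)$ record the revealed labels. Put
\[
m_n(\eta)=\E_p\,\E\Big(\E\big[\psi(\sst_1,\dots,\sst_k)-1\bigm|G_d,Y\big]\Big)^2.
\]

\begin{lemma}\label{lem:tree}
If $d>d_\ks$, there is $c>0$ such that $\liminf_nm_n(\eta)\ge c$ for arbitrarily small values of $\eta>0$.
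\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:KS}]
Suppose that $d_\ks<d<d'<d_*$. By Lemmas~\ref{lem:free}(a), \ref{lem:second} and~\ref{lem:overlap}(b),
\[
D(d')\le C\chi(d')\le C(nr_n(d')+1)=o(n).
\]
Now apply the lower bound of Lemma~\ref{lem:free}(a) to the prior conditioned on $Y$, and average over $Y$:
\[
D(d')+I(G_{d'};Y)\ge\frac{d'-d}{2K}\sum_e\nu_e\,\E\Big(\E\big[w_e(\sst)-1\bigm|G_d,Y\big]\Big)^2=\frac{(d'-d)n}{2Kk}\big(m_n(\eta)+o(1)\big).
\]
The last step uses the symmetry of the vertices and $\xi(\sst)\to1$. Since $U$ is independent of the graph, $I(G_{d'};Y)\le\eta n\log q$. Hence $\limsup_nm_n(\eta)\le C\eta$ for every $\eta$, contradicting Lemma~\ref{lem:tree}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
Choose a matrix $X$ with $|X|=1$ and $(k-1)d\,\Xi X=\kappa X$, where $|\kappa|=d/d_\ks>1$. Let $\ell$ be even and $\eta=\kappa^{-\ell}$. The constants below do not depend on $\ell$.

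Consider the following random tree. The root label has law $\pi$. A vertex with label $i$ has $\mathsf{Poi}(d)$ child clauses, with independent weight functions $\psi\sim p$. Each clause has children $v_2,\dots,v_k$, whose labels are $i_2,\dots,i_k$ with probability $\psi(i,i_2,\dots,i_k)\pi_{i_2}\cdots\pi_{i_k}$. These probabilities sum to one by $\mathsf{(SYM)}$. Each label is revealed independently with probability $\eta$.

Explore $G_d$ to depth $\ell$ from the vertices $1$ and $2$, permuting the arguments of each clause so that the parent comes first. Given $\sst$, the new clauses at each vertex form a Poisson process. Its rates converge to those of the tree, because the empirical law of $\sst$ tends to $\pi$. Only $O_\P(1)$ vertices are met, so with high probability none is met twice and none of $3,\dots,k$ is met. Thus the two labeled neighborhoods, together with $\sst_3,\dots,\sst_k$, converge in total variation to two independent trees and $k-2$ independent labels.

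For a bounded variable $\zeta$ and an observation $\mathcal O$, we have $\E(\E[\zeta\mid\mathcal O])^2=\sup_g\E[2\zeta g-g^2]$, where $g$ ranges over functions of $\mathcal O$ with $|g|\le\|\zeta\|_\infty$. This expression is continuous in total variation. So, by Cauchy--Schwarz in the limit,
\begin{equation}\label{eq:test}
\liminf_nm_n(\eta)\ge\frac{\big(\E[(\psi(\sigma_1,\dots,\sigma_k)-1)f]\big)^2}{\E f^2}.
\end{equation}
Here $\sigma_1,\sigma_2$ are the root labels, $\psi\sim p$ is independent of everything else, and $f$ is any square integrable function of $\psi$ and of the two trees to depth $\ell$ with their revealed labels.

Define vectors in $\R^{q-1}$ by
\[
Z_v^0=\one\{v\text{ is revealed}\}\,Xx(\sigma_v),\qquad Z_v^{j+1}=\sum_{(\psi,v_2,\dots,v_k)}\ \sum_{s=2}^k\Phi_{\psi,s}Z_{v_s}^j,
\]
where the outer sum is over the child clauses of $v$. By $\mathsf{(SYM)}$, $\E[x(\sigma_{v_s})\mid\sigma_v,\psi]=\Phi_{\psi,s}^\sT x(\sigma_v)$. Induction on $j$ then gives
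\begin{equation}\label{eq:mean}
\E[Z_v^j\mid\sigma_v]=\eta\kappa^jXx(\sigma_v).
\end{equation}

Let $\Sigma_j=\E[Z^j(Z^j)^\sT]$ at the root, and expand $\Sigma_{j+1}$ as a sum over pairs of children. By $\mathsf{(SYM)}$, the label of a child has law $\pi$ given $\psi$, so the diagonal terms sum to $(k-1)d\,\Xi\Sigma_j$. Distinct children have independent subtrees given their labels, so~\eqref{eq:mean} bounds the other terms. Thus
\[
|\Sigma_0|\le\eta,\qquad|\Sigma_{j+1}|\le|\kappa|\,|\Sigma_j|+C\eta^2\kappa^{2j},\qquad\text{and so}\qquad|\Sigma_\ell|\le1+C\sum_{j<\ell}|\kappa|^{j-\ell-1}\le C.
\]

Take $f=(Z_1^\ell)^\sT\Phi_\psi Z_2^\ell$, where $Z_1^\ell$ and $Z_2^\ell$ belong to the two roots. They are independent and centered, so $\E f=0$ and $\E f^2\le C$. Since $\eta\kappa^\ell=1$, \eqref{eq:mean} gives
\[
\E[\psi(\sigma_1,\dots,\sigma_k)f]=\E_p\tr\big(\Phi_\psi^\sT X^\sT\Phi_\psi X\big)=\tr(X^\sT\,\Xi X)=\frac\kappa{(k-1)d}.
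\]
So the right side of~\eqref{eq:test} is bounded below by a positive constant that does not depend on $\ell$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AS18} E.~Abbe and C.~Sandon. Proof of the achievability conjectures for the general stochastic block model. \emph{Comm. Pure Appl. Math.} 71 (2018).
\bibitem{BEH22} A.~Bandeira, A.~El Alaoui, S.~Hopkins, T.~Schramm, A.~Wein and I.~Zadik. The Franz--Parisi criterion and computational trade-offs in high dimensional statistics. \emph{NeurIPS} 2022.
\bibitem{BMNN16} J.~Banks, C.~Moore, J.~Neeman and P.~Netrapalli. Information-theoretic thresholds for community detection in sparse networks. \emph{COLT} 2016.
\bibitem{BC16} V.~Bapst and A.~Coja-Oghlan. Harnessing the Bethe free energy. \emph{Random Structures Algorithms} 49 (2016).
\bibitem{CEJKK18} A.~Coja-Oghlan, C.~Efthymiou, N.~Jaafari, M.~Kang and T.~Kapetanopoulos. Charting the replica symmetric phase. \emph{Comm. Math. Phys.} 359 (2018). arXiv:1704.01043.
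\bibitem{CKPZ18} A.~Coja-Oghlan, F.~Krzakala, W.~Perkins and L.~Zdeborov\'a. Information-theoretic thresholds from the cavity method. \emph{Adv. Math.} 333 (2018). arXiv:1611.00814.
\bibitem{CN95} F.~Comets and J.~Neveu. The Sherrington--Kirkpatrick model of spin glasses and stochastic calculus: the high temperature case. \emph{Comm. Math. Phys.} 166 (1995).
\bibitem{DKMZ11} A.~Decelle, F.~Krzakala, C.~Moore and L.~Zdeborov\'a. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. \emph{Phys. Rev. E} 84 (2011).
\bibitem{FSZ26} M.~Fernandez V, L.~Stephan and Y.~Zhu. Achieving the Kesten--Stigum bound in the non-uniform hypergraph stochastic block model. arXiv:2604.20907.
\bibitem{GT02} F.~Guerra and F.~L.~Toninelli. Quadratic replica coupling in the Sherrington--Kirkpatrick mean field spin glass model. \emph{J. Math. Phys.} 43 (2002).
\bibitem{GT04} F.~Guerra and F.~L.~Toninelli. The high temperature region of the Viana--Bray diluted spin glass model. \emph{J. Stat. Phys.} 115 (2004). arXiv:cond-mat/0302401.
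\bibitem{HLL83} P.~Holland, K.~Laskey and S.~Leinhardt. Stochastic blockmodels: first steps. \emph{Social Networks} 5 (1983).
\bibitem{Jan95} S.~Janson. Random regular graphs: asymptotic distributions and contiguity. \emph{Combin. Probab. Comput.} 4 (1995).
\bibitem{KMS14} V.~Kanade, E.~Mossel and T.~Schramm. Global and local information in clustering labeled block models. \emph{RANDOM} 2014. arXiv:1404.6325.
\bibitem{KS66} H.~Kesten and B.~P.~Stigum. Additional limit theorems for indecomposable multidimensional Galton--Watson processes. \emph{Ann. Math. Statist.} 37 (1966).
\bibitem{LMR21} S.~Liu, S.~Mohanty and P.~Raghavendra. On statistical inference when fixed points of belief propagation are unstable. \emph{FOCS} 2021. arXiv:2101.10882.
\bibitem{Mas14} L.~Massouli\'e. Community detection thresholds and the weak Ramanujan property. \emph{STOC} 2014.
\bibitem{MNS15} E.~Mossel, J.~Neeman and A.~Sly. Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Related Fields} 162 (2015).
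\bibitem{MNS18} E.~Mossel, J.~Neeman and A.~Sly. A proof of the block model threshold conjecture. \emph{Combinatorica} 38 (2018).
\bibitem{MSS} E.~Mossel, A.~Sly and Y.~Sohn. Weak recovery, hypothesis testing, and mutual information in stochastic block models and planted factor graphs. arXiv:2406.15957.
\bibitem{SZ22} L.~Stephan and Y.~Zhu. Sparse random hypergraphs: non-backtracking spectra and community detection. \emph{FOCS} 2022.
\bibitem{Tal03} M.~Talagrand. \emph{Spin Glasses: A Challenge for Mathematicians}. Springer, 2003.
\bibitem{Wor99} N.~Wormald. Models of random regular graphs. In \emph{Surveys in Combinatorics}, Cambridge University Press, 1999.
\end{thebibliography}

\appendix

\section{Application to hypergraph stochastic block models}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Choose $C_2$ so that, under each of the four laws, the probability of more than $C_2n$ edges is at most $e^{-n}$. Let $\cG_n$ be the set of hypergraphs with no repeated edge and at most $C_2n$ edges. Given $\sigma$, put $\mu_e=d\nu_ew_e(\sigma)$. Then $\mu_e=O(1/n)$ and $\sum_e\mu_e^2=O(1)$. For $g\in\cG_n$,
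\[
\frac{\tilde\P(g\mid\sigma)}{\P(g\mid\sigma)}=\prod_{e\in g}\exp(\mu_e)\prod_{e\notin g}\exp(\mu_e)(1-\mu_e)\in[c,C].
\]
The same holds for the null laws, which correspond to $\psi\equiv1$. This proves the first claim. It also shows that the two posteriors at $g\in\cG_n$ agree up to constant factors.

Let $s(g)$ and $\tilde s(g)$ be the posterior means of $S$ at $g$ in the Poisson version and in the HSBM. By Lemma~\ref{lem:overlap}(b), we must show that $s\to0$ in $\P$-probability if and only if $\tilde s\to0$ in $\tilde\P$-probability. The ``only if'' part follows from the comparison on $\cG_n$.

For the ``if'' part, let $G\sim\P$, and let $\bar G$ be $G$ with repeated edges merged. The number $J=|G|-|\bar G|$ satisfies $\E J\le\E\sum_e\mu_e^2=O(1)$. Each extra edge changes the posterior by a factor of at most $K^2$. So $s(G)\le CK^{4J}\tilde s(\bar G)$ when $\bar G\in\cG_n$, which holds with high probability. For $g\in\cG_n$ we also have
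\[
\P(\bar G=g\mid\sigma)=\P(g\mid\sigma)\prod_{e\in g}\frac{\exp(\mu_e)-1}{\mu_e}\le C\,\tilde\P(g\mid\sigma).
\]
Hence $\tilde s(\bar G)\to0$ in $\P$-probability. Since $J$ is tight, $s(G)\to0$ in $\P$-probability as well.
\end{proof}

\end{document}
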